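\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\AVC}{AVC}

\title{Adversarial VC-dimension of Neural Networks:\\ A Short Counterexample and Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network with sign activations and $W$ edges has VC-dimension $O(W\log W)$. The main theorem of Qi and Wilder asserts the same bound for the adversarial VC-dimension under $\ell_p$ perturbations. That theorem is false as stated, so it has no proof at full strength. For every $1\le p\le\infty$, we give a network with one hidden layer, $26n+9$ edges and adversarial VC-dimension at least $n^2$. We then give short proofs of corrected statements. For $p\in\{1,2,\infty\}$ the worst case is $\Theta(W^2)$. The bound $O(W\log W)$ holds for fixed input dimension and fixed rational or infinite $p$. It also holds, for all dimensions and all $p$, if the neurons are corrupted separately, which is how the original argument treats them.
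\end{abstract}

\section{Introduction}
A small, deliberate change to an input can make a neural network misclassify it \cite{goodfellow,carlini}. A natural question is how much more data a learner needs when it must withstand such changes. Cullina et al.\ \cite{cullina} introduced the adversarial VC-dimension to study this question, and proved that for halfspaces an $\ell_p$ adversary leaves the dimension unchanged. Qi and Wilder \cite[Theorem 1]{qi} asserted that the classical bound $O(W\log W)$ for sign networks with $W$ edges \cite{baum} also survives an $\ell_p$ adversary. Their calculation gives an absolute constant.

In this paper we show that this assertion is false (Theorem~\ref{thm:lower}) and prove two replacements (Theorems~\ref{thm:upper} and~\ref{thm:neuron}). The counterexample stores many bits in each weight. A sign network has no cheap way to read those bits, but it can cheaply check a guess, and the adversary supplies the guess. Storing bits in weights is the idea behind the quadratic lower bounds of Goldberg and Jerrum \cite{gj} and Koiran and Sontag \cite{ks}. Reading the coordinates of a hidden vertex of a cube with perturbation balls comes from an example of Cullina et al.\ \cite{cullina}; see also Montasser et al.\ \cite{mhs}. Our upper bound counts sign patterns of polynomials as in \cite{gj}. It parallels Kupavskii's argument for polytopes \cite{kupavskii}, with Helly's theorem in place of Carath\'eodory's. The closest general result we know is due to Filmus et al.\ \cite{filmus}. In the related setting of strategic classification, they prove a bound $O(W^2d\log D)$ for semialgebraic classes on $\R^d$ with $W$ parameters and description complexity $D$.

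We begin with the learning framework and a counting lemma. Section~2 specifies the networks and proves the lower and upper bounds. Section~3 treats separately corrupted neurons.

\subsection{Learning against an adversary}
We use the setting of \cite{cullina,qi}. Examples are pairs $(x,y)\in\R^d\times\{-1,1\}$. Fix $1\le p\le\infty$ and $\epsilon>0$. At test time the adversary may replace $x$ by any point of
\[
N(x)=\{x'\in\R^d:\|x'-x\|_p\le\epsilon\}.
\]
The adversarial loss of a classifier $h$ is
\[
\ell_h(x,y)=\one[\,h(x')\ne y\text{ for some }x'\in N(x)\,].
\]
Its expectation is the adversarial risk. Adversarial empirical risk minimization (AERM) returns a hypothesis with the least total loss on the training sample.

\subsection{Corrupted hypotheses and their dimension}
The corrupted hypothesis $\kappa(h)$ maps $x$ to the common value of $h$ on $N(x)$ if there is one, and to $\bot$ otherwise. Thus $\ell_h(x,y)=\one[\kappa(h)(x)\ne y]$. A class $\cH$ \emph{shatters} the examples $(x_1,y_1),\dots,(x_m,y_m)$ if the vectors $(\ell_h(x_i,y_i))_{i\le m}$, for $h\in\cH$, fill $\{0,1\}^m$. The adversarial VC-dimension $\AVC(\cH)$ is the supremum of such $m$.

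\subsection{Counting halfspace classifiers}
Write $\sigma(a)=\one[a>0]$. The following count goes back to Schl\"afli; see Cover \cite{cover}.

\begin{lemma}\label{lem:count}
Let $a_1,\dots,a_n$ be affine functions on $\R^D$. The pattern $(\sigma(a_1(w)),\dots,\sigma(a_n(w)))$ takes at most $\sum_{i\le D}\binom ni\le(n+1)^D$ values as $w$ varies.
\end{lemma}
\begin{proof}
Let $P(n,D)$ be the largest possible number of patterns, so $P(0,D)=P(n,0)=1$. The points with a given pattern on $a_1,\dots,a_{n-1}$ form a convex set. If $a_n$ splits this set, then the set meets the hyperplane $a_n=0$. Hence $P(n,D)\le P(n-1,D)+P(n-1,D-1)$, and Pascal's rule gives the bound.
\end{proof}

To pass from a count to a dimension we use, for $c,A\ge1$,
\begin{equation}\label{eq:solve}
2^m\le(cm)^A\quad\Longrightarrow\quad m\le 2A\log_2(2cA).
\end{equation}
Indeed, $m/(2A)\le2^{m/(2A)}$ gives $(cm)^A\le(2cA)^A\,2^{m/2}$.

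\section{Adversarial VC-dimension of Sign Networks}
\subsection{The Network}
A network is a layered directed acyclic graph $G=(V,E)$ with $d$ inputs and one output neuron. Each neuron applies $\sigma$ to an affine function of its predecessors, called its \emph{preactivation}. An output of $0$ is read as the label $-1$. Hidden values $\pm1$ would give the same class, because the weights and biases absorb the change.

As in \cite{qi}, each bias counts as an edge. If neuron $v$ has $d_v$ incoming edges, the number of weights is $W=|E|=\sum_v d_v$. We discard inputs that feed no neuron, so $d<W$. Let $\cH_G$ be the class obtained by varying the weights. It is closed under rescaling of the input, so $\AVC(\cH_G)$ is the same for all $\epsilon>0$.

We recall the usual count without an adversary \cite{baum}. Fix $n$ inputs and visit the neurons layer by layer. Once the values of the earlier neurons are fixed, the preactivations of $v$ are $n$ known linear functions of its $d_v$ weights. By Lemma~\ref{lem:count}, the number of labelings of the $n$ inputs is at most
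\begin{equation}\label{eq:classical}
\prod_v(n+1)^{d_v}=(n+1)^W.
\end{equation}

\subsection{A Counterexample}
The argument in \cite{qi} runs this count with each first-layer neuron replaced by its corrupted version. The gap is that the corrupted neurons do not determine the corrupted network. For example, let $N(0)=[-1,1]$ and $a,b\in(-1,1)$, and take the AND of $\sigma(x-a)$ and $\sigma(b-x)$. Both corrupted neurons equal $\bot$ at $0$. Yet the corrupted network equals $\bot$ there if $a<b$, and $-1$ otherwise. The next theorem shows that the gap cannot be repaired.

\begin{theorem}\label{thm:lower}
Let $1\le p\le\infty$ and $n,r\ge1$. There is a network $G$ with $r+2$ inputs, one hidden layer and $12n+14r+9$ edges such that $\AVC(\cH_G)\ge nr$. In particular, $r=n$ gives $W=26n+9$ and $\AVC(\cH_G)\ge n^2$, so the adversarial VC-dimension is not $O(W\log W)$.
\end{theorem}
\begin{proof}
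Let $c_j\in\R^r$ have $j$th coordinate $1$ and all other coordinates $\frac12$. The distance from $c_j$ to a vertex $z\in\{0,1\}^r$ is
\[
\alpha=\|(0,\tfrac12,\dots,\tfrac12)\|_p\ \text{ if }z_j=1,
\qquad
\beta=\|(1,\tfrac12,\dots,\tfrac12)\|_p\ \text{ if }z_j=0.
\]
Since $\alpha<\beta$, we may assume by rescaling that $\alpha<\epsilon<\beta$.

Write the input as $(z,u,t)\in\R^r\times\R\times\R$. Let $\varphi(z,u)$ be a small positive multiple of $2^ru/\beta+\sum_j2^{j-1}z_j$. On the grid $\{0,1\}^r\times\{\beta,2\beta,\dots,n\beta\}$, this linear form is injective and satisfies $0<\varphi<\epsilon-\alpha$.

\emph{The network.} Take any matrix $(b_{ij})\in\{0,1\}^{n\times r}$, with rows $b_i$, and put $t_i=\varphi(b_i,i\beta)$. Let $h$ output $1$ exactly when
\begin{equation}\label{eq:tests}
z_1,\dots,z_r\in\{0,1\},\qquad u\in\{\beta,\dots,n\beta\},\qquad t=\varphi(z,u),\qquad t\in\{t_1,\dots,t_n\}.
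\end{equation}
By injectivity, $h$ outputs $1$ exactly at the $n$ points $q_i=(b_i,i\beta,t_i)$.

Each affine equation $a=0$ in \eqref{eq:tests} is tested by two hidden neurons, since
\[
\one[a=0]=1-\sigma(a)-\sigma(-a).
\]
Let $S$ count the equations $t=t_i$ that hold, and let $F$ count how many of the other $r+2$ conditions fail. Each of those conditions is a choice among mutually exclusive equations, so both $F$ and $S$ are affine in the hidden values. As $0\le S\le n$, the output neuron $\sigma(S-nF)$ computes $h$.

There are $2r+2n$ equations in one variable, and each costs $6$ edges, including biases and edges to the output. The equation $t=\varphi(z,u)$ costs $2(r+4)$ edges, and the output bias costs one. The total is $12n+14r+9$, and the graph does not depend on the matrix.

\emph{The examples.} Give each point $x_{ij}=(c_j,i\beta,0)$ the label $-1$. These points do not depend on the matrix either. For $i'\ne i$, the $u$ coordinate puts $q_{i'}$ at distance at least $\beta>\epsilon$ from $x_{ij}$. The distance from $q_i$ to $x_{ij}$ is at least $\beta>\epsilon$ if $b_{ij}=0$, and at most $\alpha+t_i<\epsilon$ if $b_{ij}=1$. Therefore $\ell_h(x_{ij},-1)=b_{ij}$, and the $nr$ examples are shattered.
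\end{proof}

The example does not rely on exact equalities. We may replace each test by $\one[|a|\le\gamma]=1-\sigma(a-\gamma)-\sigma(-a-\gamma)$. For small $\gamma>0$ the network then accepts only a small neighborhood of each $q_i$. The losses are unchanged, because all comparisons with $\epsilon$ were strict.

The claimed bound also fails for fully connected layers. Take $s$ matrices, and let $t_i^{(l)}$ be the value of $t_i$ for the $l$th one. Add inputs $v_1,\dots,v_s$, add the conditions $v_l\in\{0,\beta\}$ to those counted by $F$, and replace the constant $t_i$ by the linear form $\sum_l t_i^{(l)}v_l/\beta$. In the ball around $(x_{ij},\beta e_l)$, where $e_l$ is the $l$th unit vector, the new conditions force $v=\beta e_l$. The loss at this point is therefore the $(i,j)$ entry of the $l$th matrix. So $nrs$ examples are shattered using $r+s+2$ inputs and $4(n+r+s)+2$ hidden neurons. For $n=r=s$, the fully connected network of this shape has $W=\Theta(n^2)$ and adversarial VC-dimension at least $n^3=\Omega(W^{3/2})$.

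\subsection{The Corrected Bound}
A correct count must record which \emph{joint} outputs of the first layer the adversary can reach. We use three classical results.
\begin{itemize}
\item \emph{Helly's theorem} \cite{matousek}. Finitely many convex sets in $\R^d$ have a common point if every $d+1$ or fewer of them do.
\item \emph{Warren's bound} \cite{warren}, in the form given in \cite{gj}. If $n\ge D$, then $n$ real polynomials of degree at most $\Delta\ge1$ in $D$ variables have at most $(8e\Delta n/D)^D$ sign vectors in $\{-,0,+\}^n$. Together with the trivial bound $3^n$, this gives at most $(22\Delta n)^D$ for every $n\ge1$.
\item \emph{The Tarski--Seidenberg theorem} \cite{bpr}. A coordinate projection of a semialgebraic set is semialgebraic. We need this only for $p\notin\{1,2,\infty\}$.
\end{itemize}
Helly's theorem will reduce the problem to $d+1$ neurons at a time, and the following lemma handles that case.

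\begin{lemma}\label{lem:system}
Let $p$ be rational or infinite. Consider systems $Ay\ge c$ of $d+1$ linear inequalities in $y\in\R^d$. There are $Q=Q(d,p)$ polynomials in $(A,c)$, each of degree at most $Q$, whose signs determine whether the system has a solution with $\|y\|_p\le1$. For $p\in\{1,2,\infty\}$ one can take $Q=2^{O(d)}$.
\end{lemma}
\begin{proof}
The unit ball is semialgebraic, so the first claim follows by projecting away $y$.

For the second claim, take any solvable system $Ay\ge c$ with $O(d)$ inequalities and variables, and let $y^*$ be its solution of least Euclidean norm. Turn the inequalities that are tight at $y^*$ into equations. On the resulting affine subspace, $y^*$ minimizes the norm locally, and hence globally. Choosing a basis $I$ among the tight rows, we see that $y^*$ is one of the candidates
\[
y_I=A_I^{\top}(A_IA_I^{\top})^{-1}c_I,\qquad\text{where }D_I=\det(A_IA_I^{\top})>0.
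\]
Here $y_\emptyset=0$ and $D_\emptyset=1$. So a system is solvable if and only if some candidate solves it, and solvable in the Euclidean unit ball if and only if some candidate in that ball solves it. Both questions are decided by the signs of
\[
D_I,\qquad\text{the entries of }D_I(Ay_I-c),\qquad D_I^2(1-\|y_I\|_2^2),
\]
as $I$ runs over all sets of rows. By Cramer's rule, these are $2^{O(d)}$ polynomials of degree $O(d)$.

This settles $p=2$. For $p=\infty$, append the inequalities $-1\le y_j\le1$ and test solvability. For $p=1$, append new variables $u_j$ with $-u_j\le y_j\le u_j$ and $\sum_ju_j\le1$, and do the same.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $G$ be a network of any depth with $d$ inputs and $W$ edges.
\begin{enumerate}
\item[(a)] If $p\in\{1,2,\infty\}$, then $\AVC(\cH_G)=O(dW\log(2W/d))$ with an absolute constant. In particular, $\AVC(\cH_G)=O(W^2)$.
\item[(b)] If $p$ is rational or infinite, then $\AVC(\cH_G)\le C(d,p)\,W\log W$.
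\end{enumerate}
\end{theorem}
\begin{proof}
Take $\epsilon=1$ and fix $m\ge1$ shattered examples $(x_i,y_i)$. Write $h=g\circ f$, where $f=(\sigma(a_1),\dots,\sigma(a_k))$ is the first layer and $k\le W$. Put $K=\sum_{i\le d+1}\binom{2W}{i}$. The losses are determined by the sets $R_i=f(N(x_i))\subseteq\{0,1\}^k$ and the values of $g$ on them. We count these in turn.

There are finitely many pairs $(i,s)$ with $s\in R_i$. So for each $f$ we can choose $\delta>0$ such that, for all $i$ and $s$, we have $s\in R_i$ if and only if the system
\[
a_j(x_i+y)\ge\delta\ \text{ when }s_j=1,\qquad a_j(x_i+y)\le0\ \text{ when }s_j=0
\]
has a solution with $\|y\|_p\le1$. By Helly's theorem, this holds if and only if each subsystem of at most $d+1$ inequalities has such a solution. For a given $i$, only $2k$ inequalities occur as $s$ varies, so there are at most $K$ subsystems. Their coefficients are linear in the weights and $\delta$. Apply Lemma~\ref{lem:system} to each, padding with $0\ge0$ if necessary. Then $(R_1,\dots,R_m)$ is determined by the signs of at most $mKQ$ fixed polynomials, of degree at most $Q$, in at most $W+1$ variables. By Warren's bound it takes at most $(22mKQ^2)^{W+1}$ values.

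Lemma~\ref{lem:count} gives $|R_i|\le K$. Once the sets $R_i$ are fixed, \eqref{eq:classical} shows that $g$ labels their union in at most $(mK+1)^W$ ways. Hence $2^m\le(22mKQ^2)^{3W}$, and \eqref{eq:solve} gives
\[
m\le6W\log_2(132\,WKQ^2).
\]
Finally, $W\le K\le(2eW/(d+1))^{d+1}$, so $m=O(dW\log(2W/d)+W\log Q)$. Both parts now follow from Lemma~\ref{lem:system}. For the last assertion of (a), note that $d\log_2(2W/d)\le2W$.
\end{proof}

Thus the worst case is $\Theta(W^2)$ for $p\in\{1,2,\infty\}$. The factor $d$ in (a) is also necessary. For $d\ge3$ and $W\ge26d$, Theorem~\ref{thm:lower} with $r=d-2$ and $n=\lceil W/26\rceil$ gives a network with at most $W$ edges and adversarial VC-dimension at least $(d-2)W/26$.

\section{Corrupting each neuron separately}
The bound claimed in \cite{qi} does hold, with an absolute constant, for a different loss that corrupts the neurons one at a time. Given the weights and an input $x$, assign each neuron a value in $\{0,1,\bot\}$ as follows. The \emph{admissible inputs} of a first-layer neuron are the points of $N(x)$. Those of a later neuron are the binary vectors that agree with its predecessors' values wherever these are not $\bot$. A neuron's value is its common output on all admissible inputs if there is one, and $\bot$ otherwise.

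The \emph{neuronwise loss} on $(x,y)$ is $0$ if the value of the output neuron represents the label $y$, and $1$ otherwise. By induction, a neuron with value $0$ or $1$ has that output throughout $N(x)$. So the neuronwise loss is at least the adversarial loss. This procedure is interval bound propagation \cite{gowal} applied to sign networks. Khim and Loh \cite{khim} prove Rademacher bounds for a closely related relaxation.

\begin{theorem}\label{thm:neuron}
For every network with $W$ edges and every $1\le p\le\infty$, the class of neuronwise losses has VC-dimension at most $4W\log_2(12W)$.
\end{theorem}
\begin{proof}
Fix $m\ge1$ shattered examples and visit the neurons layer by layer. Let $v$ have weights $w$ and bias $b$. Its value is determined by applying $\sigma$ to its largest and smallest admissible preactivations. In the first layer these are
\[
b+\langle w,x\rangle\pm\rho,\qquad\text{where }\rho=\max_{\|y\|_p\le\epsilon}\langle w,y\rangle.
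\]
In a later layer they are
\[
b+\sum_{u\text{ of value }1}(w_u^++w_u^-)+\sum_{u\text{ of value }\bot}w_u^{\pm},
\qquad\text{where }w_u^+=\max(w_u,0),\quad w_u^-=\min(w_u,0).
\]
Once the values of the earlier neurons are fixed, we thus have $2m$ known linear functions of at most $2d_v$ numbers, namely $(b,w,\rho)$ or $(b,w^+,w^-)$. By Lemma~\ref{lem:count}, there are at most $(2m+1)^{2d_v}$ possibilities for the values of $v$ on the sample. Multiplying over $v$ gives $2^m\le(3m)^{2W}$, and \eqref{eq:solve} finishes the proof.
\end{proof}

This proof is the classical count \eqref{eq:classical} with twice as many unknowns. It needs neither Sauer's lemma nor the halfspace theorem of \cite{cullina}.

\section{Conclusion}
An $\ell_p$ adversary can raise the VC-dimension of a sign network from $O(W\log W)$ to $\Omega(W^2)$, and for $p\in\{1,2,\infty\}$ it can do no worse. This has a direct consequence for AERM. Take the uniform distribution on the $n^2$ examples of Theorem~\ref{thm:lower}. Some network has zero adversarial risk. Yet for any sample of size at most $n^2/2$, some empirical risk minimizer errs on every unseen example, and so has risk at least $1/2$.

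Learners that may output a classifier outside $\cH_G$ avoid this problem. Montasser \cite{montasser} in the realizable case, and Hanneke and Shaeiri \cite{hs} in the realizable and agnostic cases, give such learners with sample complexity linear in the ordinary VC-dimension. For them, the $O(W\log W)$ sample complexity anticipated by Qi and Wilder is correct.

Theorem~\ref{thm:upper} leaves some questions unanswered. It does not cover irrational $p$, and it makes the dependence on $d$ explicit only for $p\in\{1,2,\infty\}$. For those three norms, a factor $\log(2W/d)$ separates our upper and lower bounds when $d$ is much smaller than $W$.

\begin{thebibliography}{99}

\bibitem{goodfellow}
I.~J. Goodfellow, J.~Shlens, and C.~Szegedy.
\newblock Explaining and harnessing adversarial examples.
\newblock arXiv:1412.6572, 2014.

\bibitem{carlini}
N.~Carlini and D.~Wagner.
\newblock Towards evaluating the robustness of neural networks.
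\newblock arXiv:1608.04644, 2016.

\bibitem{cullina}
D.~Cullina, A.~N. Bhagoji, and P.~Mittal.
\newblock PAC-learning in the presence of evasion adversaries.
\newblock arXiv:1806.01471, 2018.

\bibitem{qi}
Z.~Qi and T.~J. Wilder.
\newblock Adversarial VC-dimension and sample complexity of neural networks.
\newblock arXiv:1912.08865, 2019.

\bibitem{baum}
E.~B. Baum and D.~Haussler.
\newblock What size net gives valid generalization?
\newblock {\em Neural Computation}, 1:151--160, 1989.

\bibitem{gj}
P.~W. Goldberg and M.~R. Jerrum.
\newblock Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers.
\newblock {\em Machine Learning}, 18:131--148, 1995.

\bibitem{ks}
P.~Koiran and E.~D. Sontag.
\newblock Neural networks with quadratic VC dimension.
\newblock In {\em Advances in Neural Information Processing Systems 8}, pages 197--203, 1995.

\bibitem{mhs}
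O.~Montasser, S.~Hanneke, and N.~Srebro.
\newblock VC classes are adversarially robustly learnable, but only improperly.
\newblock arXiv:1902.04217, 2019.

\bibitem{kupavskii}
A.~Kupavskii.
\newblock The VC-dimension of $k$-vertex $d$-polytopes.
\newblock arXiv:2004.04841, 2020.

\bibitem{filmus}
Y.~Filmus, S.~Moran, E.~Nesterova, N.~Rosenfeld, and A.~Shlimovich.
\newblock Strategic PAC learnability via geometric definability.
\newblock arXiv:2605.13426, 2026.

\bibitem{cover}
T.~M. Cover.
\newblock Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition.
\newblock {\em IEEE Transactions on Electronic Computers}, EC-14:326--334, 1965.

\bibitem{matousek}
J.~Matou\v{s}ek.
\newblock {\em Lectures on Discrete Geometry}.
\newblock Springer, 2002.

\bibitem{warren}
H.~E. Warren.
\newblock Lower bounds for approximation by nonlinear manifolds.
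\newblock {\em Transactions of the American Mathematical Society}, 133:167--178, 1968.

\bibitem{bpr}
S.~Basu, R.~Pollack, and M.-F. Roy.
\newblock {\em Algorithms in Real Algebraic Geometry}.
\newblock Springer, second edition, 2006.

\bibitem{gowal}
S.~Gowal, K.~Dvijotham, R.~Stanforth, R.~Bunel, C.~Qin, J.~Uesato, R.~Arandjelovi\'c, T.~Mann, and P.~Kohli.
\newblock On the effectiveness of interval bound propagation for training verifiably robust models.
\newblock arXiv:1810.12715, 2018.

\bibitem{khim}
J.~Khim and P.-L. Loh.
\newblock Adversarial risk bounds via function transformation.
\newblock arXiv:1810.09519, 2018.

\bibitem{montasser}
O.~Montasser.
\newblock Bagging robustly learns VC classes with linear sample complexity.
\newblock arXiv:2608.13514, 2026.

\bibitem{hs}
S.~Hanneke and A.~Shaeiri.
\newblock Adversarially robust PAC learning with optimal VC rates.
\newblock arXiv:2609.24260, 2026.

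\end{thebibliography}

\end{document}
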